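# Dimension-Free Extrapolation of Tempered Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posterior expectation is determined by its tempered counterparts, yet in high dimension a tempered posterior has almost no overlap with the posterior. We show that tempered samples nevertheless suffice, provided the sampler is also run on synthetic data. Consider a Gaussian linear model with any log-concave prior, an inverse temperature $\tau\in(0,1)$, and any square-integrable function of interest. Measure error relative to the posterior standard deviation, averaging both over data drawn from the model. The number of tempered samples needed for error $\epsilon$ is then bounded in terms of $\epsilon$ and $\tau$ alone. The bound is polynomial in $1/\epsilon$ when $1-\tau$ is at most a small multiple of $\log^{-2}(2/\epsilon)$, and super-exponential for fixed $\tau$. For general likelihoods satisfying a correlation condition, we similarly pass from posteriors based on $\tau n$ observations to the posterior based on $n$, with an additional relative mean square error of order $1/n$. In contrast, post-processing tempered samples at the observed data needs $d^{\Omega(\log(1/\epsilon))}$ samples in large dimension $d$, even in the Gaussian location model.

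## 1 Introduction

Tempering connects a prior $p_0$ to a posterior $p_1$ through the distributions $p_t\propto p_0L^t$, where $L$ is the likelihood (Neal, 2001). A close relative, *data tempering*, uses only a fraction of the observations (Chopin, 2002). Xi et al. (2025) showed that, under weak conditions, a tempered expectation is an analytic function of $t$, so that its values on $[0,\tau]$ determine its value at $t=1$. They concluded that accurate sampling of the posterior may be unnecessary, and proposed a regression method, ELATE, on this basis. They left open whether distributions, as well as scalar expectations, can be extrapolated.

Analyticity does not say how many samples are needed. The question is most pressing in high dimension, where reweighting from $p_\tau$ to $p_1$ typically has exponential cost (Chatterjee and Diaconis, 2018). This paper asks whether extrapolation can avoid dependence on the dimension altogether.

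We show that it can, if one extrapolates in a different variable. We run a Markov chain on *datasets*, started at the observed data. Each iteration discards some information, draws a parameter from the tempered posterior, and uses that draw to regenerate what was discarded. The expectations of $f$ at iterations $1,2,\dots$ form a sequence whose missing term, at iteration $0$, is the posterior expectation. We estimate this term by polynomial extrapolation. There are three main results, in all of which errors are averaged over data drawn from the model.

- For Gaussian linear models with log-concave priors, the sample size required is independent of the dimension, the prior, the design and $f$ (Theorem 1). The same weighted particles approximate the posterior distribution in maximum mean discrepancy.
- For conditionally independent, identically distributed observations, a similar guarantee holds for data tempering, up to a term of order $1/n$, provided that one new observation is only weakly correlated with the parameter (Theorem 2). This covers logistic regression with a standard Gaussian prior and normalised covariates, when the dimension is proportional to the sample size.
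- If the tempered posteriors are sampled only at the observed data, no fixed power of the dimension suffices for all accuracies, whatever post-processing is used (Theorem 3). This applies to ELATE and to importance tempering (Gramacy et al., 2010), even with exact draws.

The ingredients of the algorithm have precedents. The chain is a data augmentation scheme (Tanner and Wong, 1987), and its first iteration resembles a bagged posterior (Huggins and Miller, 2019). Its weights are those of Landweber (1951) and of the iterated bootstrap (Hall and Martin, 1988; Koltchinskii, 2022). Adding noise in order to extrapolate it away is the idea of Cook and Stefanski (1994).

Related aims also appear elsewhere. Methods for combining subset posteriors rely on Gaussian approximation, density estimation, or further sampling in the parameter space (Scott et al., 2016; Neiswanger et al., 2014; Dai et al., 2021). Daras et al. (2024) identify a denoiser below the training noise level through a consistency equation. Yin and Zhang (2026) extrapolate high-temperature estimates across regions where the partition function has no zeros. To our knowledge, no earlier method recovers posterior expectations from a tempered sampler with a dimension-free sample size in comparable generality. Our proofs use a log-convexity theorem of Klartag and Putterman (2021) and an argument modelled on Kaufman and Oppenheim (2020). They need neither a zero-free region nor asymptotic normality.

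Section 2 presents the algorithm and the main theorem, and Section 3 treats general likelihoods. Lower bounds are given in Section 4 and a discussion in Section 5. All proofs are in Appendix A.

## 2 Extrapolation Using Synthetic Data

In this section and the corresponding proofs we make the following assumption.

**Standing Assumption 1.** The parameter $X$ has a log-concave probability distribution $p_0$ on $\mathbb R^d$. The data are $Y=AX+G$, where $A$ is a fixed matrix and $G$ is an independent standard Gaussian vector.

The tempered posterior for a dataset $y$ is
$$p_t(\mathrm dx\mid y)\propto \exp\{-t|y-Ax|^2/2\}\,p_0(\mathrm dx).$$
Let $f\in L^2(p_0)$ take values in a separable real Hilbert space, and write
$$g(Y):=\mathbb E[f(X)\mid Y],\qquad \sigma^2:=\mathbb E|f(X)-g(Y)|^2 .$$
Thus $g(Y)$ is the quantity of interest and $\sigma^2$ is the average posterior variance. We suppose that $p_\tau(\cdot\mid y)$ can be sampled, at a single $\tau\in(0,1)$, for datasets $y$ of our choice.

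**Algorithm 1.** Set $D_0=Y$. For $j=1,\dots,J$, using fresh standard Gaussian vectors $G_j$ and $G_j'$:

1. *Reduce:* set $\tilde D_j=D_{j-1}+\sqrt{(1-\tau)/\tau}\,G_j$.
2. *Sample:* draw $X_j\sim p_\tau(\cdot\mid\tilde D_j)$.
3. *Regenerate:* set $D_j=\tau\tilde D_j+(1-\tau)AX_j+\sqrt{1-\tau}\,G_j'$.

Perform $R$ runs, independently given $Y$, and return
$$\hat p:=\frac1R\sum_{r=1}^R\sum_{j=1}^J(-1)^{j-1}\binom Jj\,\delta_{X_j^{(r)}},\qquad \hat g:=\int f\,\mathrm d\hat p. \tag{1}$$

The algorithm uses $N=JR$ tempered samples. Its weights sum to one and depend on neither the model nor the data. A case that can be computed by hand shows how it works.

**Example 1 (Gaussian location model).** Let $p_0=\mathcal N(0,I)$, $A=I$ and $f(x)=x$, so that $g(y)=y/2$. Then $\mathbb E[X_j\mid Y]=\lambda^jg(Y)$ with $\lambda=2\tau/(1+\tau)$, and
$$\mathbb E[\hat g\mid Y]=g(Y)-\Big(\frac{1-\tau}{1+\tau}\Big)^Jg(Y).$$

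Here $g$ is an eigenfunction of the chain. In general it has components at eigenvalues arbitrarily close to zero, and these must be controlled uniformly over models and functions.

**Theorem 1 (Dimension-free extrapolation).** *Under Standing Assumption 1, for all $\tau\in(0,1)$, $J,R\ge1$ and $f\in L^2(p_0)$,*
$$\mathbb E|\hat g-g(Y)|^2\le\frac{\sigma^2}{\tau}\Big(b(J,\tau)+\frac{6J4^J}{R}\Big),$$
*where the expectation is over the data and the algorithm, and*
$$b(J,\tau):=\min\Big\{25\exp\big(-\tfrac14(\tau\log J)^{1/3}\big),\ \big(4J^2(1-\tau)\big)^J\Big\}.$$

The proof is in Appendix A.2. No smoothness of $f$ or $p_0$ is assumed, so the prior could be a Laplace distribution or uniform on a convex body. The first expression in $b$ gives convergence from every temperature. The second is much stronger for short extrapolations. Substitution gives the following sample sizes.

**Corollary 1 (Sample size).** *Let $\epsilon\in(0,1)$ and $R=\lceil12J4^J/(\tau\epsilon^2)\rceil$. Then $\mathbb E|\hat g-g(Y)|^2\le\epsilon^2\sigma^2$ in each of the following cases.*

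1. *$\tau$ is arbitrary and $J=\lceil\exp\{64\tau^{-1}\log^3(50/(\tau\epsilon^2))\}\rceil$.*
2. *$J=\lceil\log_2(2/\epsilon)\rceil$ and $1-\tau\le1/(16J^2)$. In this case $N=O(\epsilon^{-4}\log^2(2/\epsilon))$.*

Since $\hat p$ does not depend on $f$, it approximates the posterior as a distribution. Taking $f(x)=k(x,\cdot)$ for a kernel $k$ makes this precise.

**Corollary 2 (Extrapolation of the distribution).** *Let $k$ be a measurable positive semi-definite kernel with $k(x,x)\le1$ and a separable reproducing kernel Hilbert space. In either case of Corollary 1, the maximum mean discrepancy satisfies*
$$\mathbb E\,\mathrm{MMD}_k\big(\hat p,\ p_1(\cdot\mid Y)\big)^2\le\epsilon^2 .$$

**Remark 1 (Approximate samplers).** Each $\tilde D_j$ has the marginal law of $AX+\tau^{-1/2}G$. Suppose that a sampler has total variation error $\delta$ on average under this law. Coupling the draws one at a time shows that its output agrees with (1) with probability at least $1-N\delta$. An amortised sampler therefore need only be accurate on the distribution of datasets it was trained on.

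## 3 Extension to General Likelihoods

We now drop Standing Assumption 1. Let $X\sim p_0$ and, given $X$, let $Y_1,Y_2,\dots$ be independent with law $P_X$. The parameter and the observations lie in arbitrary standard Borel spaces. The data are $Y=(Y_1,\dots,Y_n)$, and $g$ and $\sigma^2$ are defined as before. We suppose that $P_x$ can be simulated, and that posteriors based on $m=\tau n<n$ observations can be sampled.

**Algorithm 2.** Set $D_0=Y$. For $j=1,\dots,J$:

1. *Reduce:* let $\tilde D_j$ consist of $m$ of the observations in $D_{j-1}$, chosen uniformly without replacement.
2. *Sample:* draw $X_j$ from the posterior given $\tilde D_j$.
3. *Regenerate:* form $D_j$ by adding $n-m$ independent draws from $P_{X_j}$ to $\tilde D_j$.

Combine $R$ runs using (1).

**Definition 1 (Correlation condition).** The *correlation condition* holds with constant $\kappa\ge1$ if, for $m\le k<n$, almost every value of $Y_{1:k}$, and every real $\varphi$ that is square-integrable under the predictive distribution,
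$$\operatorname{Var}\Big(\int\varphi\,\mathrm dP_X\,\Big|\,Y_{1:k}\Big)\le\frac{\kappa}{k+1}\operatorname{Var}\big(\varphi(Y_{k+1})\mid Y_{1:k}\big).$$

The condition implies that observation $k+1$ removes, on average, at most a fraction $\kappa/(k+1)$ of any posterior variance (Lemma 2). Its left side equals the conditional covariance of $\varphi(Y_{k+1})$ and $\varphi(Y_{k+2})$. It is therefore an exchangeable form of spectral independence (Anari et al., 2020). It depends only on the law of the data, so multimodality caused by label switching has no effect on it.

**Theorem 2 (Extrapolation in the sample size).** *Suppose that the correlation condition holds and that $m\ge2\kappa$. Then for all $J\ge2$, $R\ge1$ and $f\in L^2(p_0)$, Algorithm 2 satisfies*
$$\mathbb E|\hat g-g(Y)|^2\le\frac{\sigma^2}{\tau^{2\kappa}}\left\{\frac{18\kappa}{\tau^{3+2\kappa}}\Big(\frac1{\log J}+\frac1n\Big)+\frac{6J4^J}{R}\right\}.$$

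The proof is in Appendix A.3. Once $n\ge C(\kappa,\tau)\epsilon^{-2}$, a sample size depending only on $(\epsilon,\kappa,\tau)$ gives mean square error at most $\epsilon^2\sigma^2$. The conclusion of Corollary 2 then holds as well.

**Example 2 (High-dimensional logistic regression).** Let the prior on $\mathbb R^d$ be $\alpha$-strongly log-concave. Each observation is a covariate $w$, drawn from a known law with $\mathbb E[ww^\top]\preceq sI$, and a binary response with log-odds $w^\top X$. Every posterior has Poincaré constant at most $1/\alpha$ (Brascamp and Lieb, 1976), and one observation has Fisher information at most $(s/4)I$. Lemma 2 gives the correlation condition with $\kappa=\max\{1,ns/(4\alpha)\}$. Under the usual scaling $\alpha=1$ and $s=1/d$, this is bounded whenever $n/d$ is bounded.

**Example 3 (Dirichlet process).** Let $X=P_X$ be a Dirichlet process with concentration $a>0$. The two variances in Definition 1 have ratio $1/(a+k+1)$, so $\kappa=1$ on any sample space.

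## 4 Limits of Extrapolation

The results above use synthetic data, average over the observed data, and restrict the model. We now show that none of these three features can simply be removed.

A *post-processing estimator* generates particles $X_1,\dots,X_N$ without reference to $f$. It then returns any function of the data, the particles, its own randomness and the values $f(X_i)$. It may use complete knowledge of the model. The estimator (1) has this form, as do ELATE and importance tempering. We say that the estimator *uses the observed data only* if there are possibly random $t_i\in[0,\tau]$ such that $X_i$, given $Y$ and $t_i$, has law $p_{t_i}(\cdot\mid Y)$. The particles may be dependent.

**Theorem 3 (The observed data do not suffice).** *Fix $\tau\in(0,1)$ and $k\in\mathbb N$, and let $p_0=\mathcal N(0,I_d)$ and $A=I_d$, with $d\ge d_0(k,\tau)$. For every post-processing estimator that uses the observed data only and has $N\le d^{k/2}$, there is a real $f$ with $|f|\le1$ such that*
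$$\mathbb E|\hat g-g(Y)|\ge2^{-k-1}.$$

For a fixed small $\epsilon$ and large $d$, such an estimator therefore needs $d^{\Omega(\log(1/\epsilon))}$ samples. This is true even at the temperatures in the second case of Corollary 1, where Algorithm 1 needs $O(\epsilon^{-4}\log^2(2/\epsilon))$.

**Proposition 1 (Atypical data and general models).** *Consider post-processing estimators in which each particle is a fresh draw from a tempered posterior, for a dataset of the estimator's choice.*

1. *In the model of Theorem 3, with inverse temperatures at most $\tau$, fix the observed data to be $y=0$. There is $c(\tau)>0$ such that, if $N\le e^{c(\tau)d}$, some $|f|\le1$ has mean absolute error at least $1-o(1)$ as $d\to\infty$.*
2. *For $m<d<n$ there is a model in the setting of Section 3 in which, using posteriors based on at most $m$ observations, some $|f|\le1$ has*
$$\mathbb E|\hat g-g(Y)|\ge1-2^{d-n}-N2^{m-d}.$$

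The proofs are in Appendices A.4 and A.5.

## 5 Discussion

For the models considered here, and for typical data, a sampler at one temperature gives access to posterior expectations with a sample size that does not grow with the dimension. This supports the suggestion of Xi et al. (2025) in high dimension, where samples at the observed data alone cannot do so.

The main limitation is the dependence on accuracy. For fixed $\tau$, our sample size is $\exp\exp\{O(\log^3(2/\epsilon))\}$ in Theorem 1 and $\exp\exp\{O(\epsilon^{-2})\}$ in Theorem 2. We do not know whether another algorithm achieves polynomial dependence from every temperature. The theorems are also reductions between sampling problems, and we do not claim that they outperform direct posterior sampling when that is available. They are most relevant when the temperature is imposed, as with a sampler trained at one noise level or limited to datasets of a given size.

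It would be useful to weaken Definition 1 so that it need hold only for typical datasets, and to verify it in models where the full posterior is hard to sample.

## A Proofs

Both sides of the bounds in Theorems 1 and 2 add over an orthonormal basis, so we take $f$ to be real-valued. We write $|\cdot|$ for the Hilbert–Schmidt norm of a tensor and $\|F\|^2:=\mathbb E|F|^2$.

### A.1 Technical Lemmas

For the model of Section 2, put $Z=AX$ and $\xi_t=tZ+W_t$, where $W$ is an independent standard Brownian motion. Let $\mathcal F_t$ be the filtration of $\xi$, and identify $Y$ with $\xi_1$. The law of $X$ given $\mathcal F_t$ is $p_t(\cdot\mid\xi_t/t)$, so $\xi$ is a Markov process. Call $\xi_1$ the *full data* and $\xi_\tau$ the *reduced data*. For the model of Section 3, these terms refer to the unordered samples $Y_{1:n}$ and $Y_{1:m}$.

In either algorithm, step 1 draws the reduced data given the full data. For Algorithm 1 this is the Brownian bridge formula, with $\xi_\tau=\tau\tilde D_j$. Steps 2 and 3 then draw the parameter and the full data given the reduced data.

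Let $K$ be conditional expectation, mapping square-integrable functions of the full data to those of the reduced data. The chain $(D_j)$ is stationary, with transition operator
$$T=K^*K,\qquad 0\preceq T\preceq I,$$
and each $(X_j,D_j)$ has the joint law of the parameter and the full data. Define
$$V:=\|f(X)-Kg\|^2,\qquad B:=\|(I-T)^Jg\|^2,\qquad U:=(I-T)^{2J-1}g .$$

**Lemma 1 (Bias and variance).** *We have $\mathbb E|\hat g-g(Y)|^2\le B+6J4^JV/R$ and $B\le V$. Moreover,*
$$B=\mathbb E[U(g-Kg)],\qquad\|U\|^2\le B,\qquad\|KU\|^2\le B/J. \tag{2}$$

*Proof.* Since $\mathbb E[f(X_j)\mid D_{j-1}]=Tg(D_{j-1})$, we have $\mathbb E[f(X_j)\mid Y]=T^jg(Y)$. The binomial theorem gives $\mathbb E[\hat g\mid Y]=g-(I-T)^Jg$, so $B$ is the mean squared conditional bias. Also,
$$B\le\langle g,(I-T)g\rangle=\|g-Kg\|^2=V-\sigma^2.$$

Next, $\|f(X_j)-g(D_j)\|=\sigma\le\sqrt V$, and
$$\|g(D_j)-g(D_0)\|^2=2\langle g,(I-T^j)g\rangle\le2j\langle g,(I-T)g\rangle\le2JV.$$
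The weights of one run sum to one, and their absolute values sum to less than $2^J$. One run therefore has mean square error at most $4^J(1+\sqrt{2J})^2V\le6J4^JV$. Averaging $R$ runs divides the conditional variance by $R$, which proves the first claim.

Finally, $B=\langle U,(I-T)g\rangle=\mathbb E[U(g-Kg)]$. Write $U=(I-T)^{J-1}(I-T)^Jg$ and $\|KU\|^2=\langle U,TU\rangle$. The two inequalities in (2) follow from the spectral theorem, because $\lambda(1-\lambda)^{2J-2}\le1/(2J-1)$ on $[0,1]$. ∎

By (2), the task is to show that a function $U$ which is nearly annihilated by $K$ is nearly orthogonal to $g-Kg$.

**Lemma 2 (Information in one observation).** *Let $X\sim\pi$ and $O\mid X\sim P_X$. Consider the inequality*
$$\operatorname{Var}\big(\mathbb E[\varphi(O)\mid X]\big)\le\gamma\operatorname{Var}\varphi(O)\quad\text{for all square-integrable }\varphi. \tag{3}$$

1. *If (3) holds, then $\operatorname{Var}(\mathbb E[f(X)\mid O])\le\gamma\operatorname{Var}f(X)$.*
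2. *Suppose that $\pi$ has Poincaré constant at most $\rho$, and that $P_x$ is a regular family with Fisher information at most $\iota I$. Then (3) holds with $\gamma=\rho\iota/(1+\rho\iota)$.*

*Proof.* For the first part, put $\varphi(O)=\mathbb E[f(X)\mid O]$. Then $\operatorname{Var}\varphi=\operatorname{Cov}(f,\mathbb E[\varphi\mid X])$, and we apply Cauchy–Schwarz and (3).

For the second, it suffices by density to take $\varphi$ bounded. The Cramér–Rao inequality gives $|\nabla_x\int\varphi\,\mathrm dP_x|^2\le\iota\operatorname{Var}_{P_x}\varphi$. If $v$ is the left side of (3), the Poincaré inequality and the law of total variance give $v\le\rho\iota(\operatorname{Var}\varphi-v)$. ∎

The remaining lemmas of this subsection concern the model of Section 2. Write $\mathbb E_{t,\theta}$ for expectation given $\xi_t=\theta$. Under this law, $Z$ is $t$-strongly log-concave on the affine hull of its support. It therefore has Poincaré constant at most $1/t$ (Brascamp and Lieb, 1976). Poincaré constants are subadditive under convolution, so
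$$\text{given }\mathcal F_s,\quad \xi_1-\xi_s\ \text{ has Poincaré constant at most }\ \frac{(1-s)^2}{s}+(1-s)=\frac{1-s}{s}. \tag{4}$$

We also use a standard iteration (see, for example, Bobkov et al., 2019). If a law has Poincaré constant $\rho$, and $F,\nabla F,\dots,\nabla^{p-1}F$ all have mean zero, then $\mathbb E|F|^2\le\rho^p\,\mathbb E|\nabla^pF|^2$.

**Lemma 3 (Derivatives with respect to the data).** *For a bounded tensor-valued function $\psi$ of $X$ and $p\ge1$,*
$$|\nabla_\theta^p\,\mathbb E_{t,\theta}\psi|^2\le(p!)^2t^{-p}\,\mathbb E_{t,\theta}|\psi-\mathbb E_{t,\theta}\psi|^2.$$

*Proof.* We may take $\psi$ scalar. Put $e_u(z)=e^{u\cdot z}/\mathbb E_{t,\theta}e^{u\cdot Z}$, so that $\mathbb E_{t,\theta+u}\psi=\mathbb E_{t,\theta}[\psi\,e_u(Z)]$. For a symmetric $p$-tensor $S$, define the Appell polynomial
$$a(z)=\langle S,\nabla_u^pe_u(z)\rangle\big|_{u=0}.$$
Since $\nabla_z^je_u=u^{\otimes j}e_u$ and $\mathbb E_{t,\theta}e_u(Z)=1$, we have $\mathbb E_{t,\theta}\nabla^ja(Z)=0$ for $j<p$, and $\nabla^pa=p!\,S$. The iterated Poincaré inequality gives $\mathbb E_{t,\theta}a(Z)^2\le t^{-p}(p!)^2|S|^2$. Now $\langle S,\nabla_\theta^p\mathbb E_{t,\theta}\psi\rangle$ is the covariance of $\psi$ and $a(Z)$. Apply Cauchy–Schwarz and maximise over $|S|=1$. ∎

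**Lemma 4 (Klartag and Putterman, 2021).** *Let $F(\xi_1)$ be square-integrable and $F_t=\mathbb E[F(\xi_1)\mid\xi_t]$. For $\tau<t<1$,*
$$\|F_t\|\le\|F\|^{1-\vartheta}\|F_\tau\|^{\vartheta},\qquad\vartheta=\frac{1/t-1}{1/\tau-1}.$$

*Proof.* Theorem 2.4 of that paper states the following. If $Y$ has a log-concave density, $G$ is an independent standard Gaussian vector, and $F\ne0$ lies in the Sobolev space $H^1$ of the law of $Y$, then $v\mapsto\log\|\mathbb E[F(Y)\mid Y+\sqrt vG]\|$ is convex on $[0,\infty)$. Here $\xi_1$ has a log-concave density, and $(\xi_1,\xi_t/t)$ has the law of $(\xi_1,\xi_1+\sqrt{1/t-1}\,G)$. This proves the inequality on $H^1$, and it extends to $L^2$ by density. ∎

### A.2 Proof of Theorem 1

Apply Lemma 2 conditionally on $\mathcal F_\tau$, with $O=\xi_1-\xi_\tau$. The law of $O$ depends on $X$ only through $Z$, for which $\rho=1/\tau$ and $\iota=1-\tau$. Hence $\gamma=1-\tau$ and $V-\sigma^2\le(1-\tau)V$. That is,
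$$V\le\sigma^2/\tau .$$

By Lemma 1 it remains to prove $B\le b(J,\tau)V$. Both sides are continuous in $f\in L^2(p_0)$, so we assume that $f$ is bounded. Lemma 3 then shows that $g$ has bounded derivatives of all orders, with
$$\|\nabla^pg\|\le p!\,\sigma\qquad(p\ge1). \tag{5}$$

**The first bound.** Let $p=\lfloor(\tau\log J)^{1/3}/4\rfloor$. We prove that $B\le9e^{-p}V$, which suffices because $9e<25$. For $p=0$ this follows from Lemma 1. Otherwise, set
$$h=\frac{1-\tau}{16p^2},\quad s=1-h,\quad s'=1-\frac h2,\quad\eta=\xi_1-\xi_s,\quad\eta'=2(\xi_{s'}-\xi_s).$$

We first approximate $g-Kg$ by a polynomial in the last increment $\eta$. Given $\mathcal F_s$, let $Q$ be the polynomial of degree less than $p$ for which all derivatives of order less than $p$ of
$$\eta\mapsto g(\xi_s+\eta)-Kg(\xi_\tau)-Q(\eta)$$
have conditional mean zero. Its coefficients solve a triangular linear system and are $\mathcal F_s$-measurable. By (4), (5) and the iterated Poincaré inequality,
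$$\|g-Kg-Q(\eta)\|^2\le(h/s)^p(p!)^2\sigma^2\le(2hp^2)^pV\le8^{-p}V. \tag{6}$$
In particular, $\|Q(\eta)\|\le2\sqrt V$.

We next replace $Q(\eta)$ by a quantity that is already known at time $s'$. Let $\tilde Q=e^{-h\Delta/2}Q$, which is again a polynomial. Given $X$ and $\mathcal F_s$, we have $\eta\sim\mathcal N(hZ,hI)$ and $\eta'\sim\mathcal N(hZ,2hI)$. The operator $e^{-h\Delta/2}$ maps the monic Hermite polynomials of the first law to those of the second, and the squared norm in degree $j$ is multiplied by $2^j$. Hence
$$\|\tilde Q(\eta')\|\le2^{p/2}\|Q(\eta)\|\le2^{1+p/2}\sqrt V .$$

Given $\mathcal F_s$ and $\eta$, the law of $\eta'$ is $\mathcal N(\eta,hI)$, so $\tilde Q(\eta')$ has conditional mean $Q(\eta)$. Since $U$ is a function of $\xi_1$ and $\tilde Q(\eta')$ is $\mathcal F_{s'}$-measurable,
$$\mathbb E[UQ(\eta)]=\mathbb E[U\tilde Q(\eta')]=\mathbb E[U_{s'}\tilde Q(\eta')],\qquad U_{s'}:=\mathbb E[U\mid\xi_{s'}].$$

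At $t=s'$, the exponent in Lemma 4 satisfies $\vartheta\ge\tau h/(2(1-\tau))=\tau/(32p^2)$. By (2) and $64p^3\le\tau\log J$,
$$\|U_{s'}\|\le\sqrt B\,J^{-\vartheta/2}\le\sqrt B\,e^{-p}.$$
Combining these estimates with (2) and (6) gives
$$B\le\sqrt{BV}\,\big(8^{-p/2}+2^{1+p/2}e^{-p}\big)\le3e^{-p/2}\sqrt{BV},$$
as required.

**The second bound.** Now let $h=1-\tau$. Since $B\le V$, we may assume that $4J^2h<1$, and hence that $\tau>3/4$. Let $F$ be a smooth function which is bounded together with each of its derivatives. By (4),
$$\|(I-T)F\|^2\le\langle F,(I-T)F\rangle=\mathbb E\operatorname{Var}(F\mid\xi_\tau)\le(h/\tau)\|\nabla F\|^2. \tag{7}$$
Summing over entries extends this to tensor-valued $F$.

To iterate (7), we commute derivatives with $T$. Put $\bar F(\zeta)=\mathbb EF(\zeta+\sqrt hG)$. Then
$$KF(\zeta)=\Phi(\zeta,\zeta),\qquad\Phi(\theta,\zeta):=\mathbb E_{\tau,\theta}\bar F(\zeta+hZ).$$
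In $\nabla^jKF$, the term with no $\theta$-derivative is $K\nabla^jF$. For $1\le i\le j$ there are $\binom ji$ terms with $i$ derivatives in $\theta$. Apply Lemma 3, then the Poincaré inequality for $Z$, and then Jensen's inequality to remove the bar. Each such term has $L^2$ norm at most
$$i!\,\tau^{-(i+1)/2}\,h\,\|\nabla^{j-i+1}F\|.$$
The pointwise versions of these estimates show that $KF$ has bounded derivatives of all orders.

The adjoint is $K^*H(\xi)=\mathbb EH(\tau\xi+\sqrt{\tau h}\,G)$. It is a contraction and satisfies $\nabla^jK^*=\tau^jK^*\nabla^j$. Since $(i+1)/2\le j$, we obtain
$$\|\nabla^jTF-\tau^jT\nabla^jF\|\le h\sum_{i=1}^j\frac{j!}{(j-i)!}\|\nabla^{j-i+1}F\|.$$
Write $a_j(F)=\|\nabla^jF\|/j!$. Together with (7) and $1-\tau^j\le jh$, this yields, for $j\ge0$,
$$a_j\big((I-T)F\big)\le jh\,a_j(F)+(j+1)\sqrt{h/\tau}\,a_{j+1}(F)+h\sum_{l=1}^jl\,a_l(F).$$

The right side involves only $a_1(F),\dots,a_{j+1}(F)$. For $j\le J-1$, its coefficients sum to at most $J\sqrt{h/\tau}+J^2h\le2J\sqrt h$. By (5), $a_j(g)\le\sigma$ for all $j\ge1$. Induction on $i$ therefore gives
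$$a_j\big((I-T)^ig\big)\le(2J\sqrt h)^i\sigma\qquad(1\le i\le J,\ 0\le j\le J-i).$$
Taking $i=J$ and $j=0$ gives $B\le(4J^2h)^J\sigma^2\le(4J^2h)^JV$. ∎

### A.3 Proof of Theorem 2

Let $\mathcal F_k=\sigma(Y_{1:k})$, $U_k=\mathbb E[U\mid\mathcal F_k]$ and $H_k=\|U_k\|^2$. Each $U_k$ is a symmetric function of $k$ observations. Define the relative increments
$$\nu_k:=1-H_k/H_{k+1}\in[0,1],$$
with $\nu_k:=1$ if $H_k=0$. The next lemma replaces Lemma 4. It says that once these increments are large, they remain large. Its proof adapts the comparison of up and down walks in Kaufman and Oppenheim (2020).

**Lemma 5 (Persistence of growth).** *Under the correlation condition, for $m<k<n$,*
$$\nu_k\ge\frac{k-\kappa}{k+1}\,\nu_{k-1}.$$

*Proof.* We may assume that $H_k>0$. Let $\bar U$ be the average of $U_k$ over the $k+1$ samples obtained by deleting one observation from $Y_{1:k+1}$. By symmetry, $\mathbb E[\bar UU_{k+1}]=H_k$. Cauchy–Schwarz then gives $H_k/H_{k+1}\le\|\bar U\|^2/H_k$.

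Expanding the square, and using the conditional independence of $Y_k$ and $Y_{k+1}$,
$$\|\bar U\|^2=\frac{H_k}{k+1}+\frac k{k+1}\big\|\mathbb E[U_k\mid X,\mathcal F_{k-1}]\big\|^2 .$$
Apply the correlation condition, given $\mathcal F_{k-1}$, to $U_k$ as a function of its last argument. It bounds the final squared norm by $H_{k-1}+(\kappa/k)(H_k-H_{k-1})$. Thus
$$H_k-\|\bar U\|^2\ge\frac{k-\kappa}{k+1}(H_k-H_{k-1}),$$
and division by $H_k$ completes the proof. ∎

*Proof of Theorem 2.* We use $1-x\ge e^{-2x}$ on $[0,1/2]$ and $\sum_{k=m}^{n-1}(k+1)^{-1}\le\log(1/\tau)$. Since $m\ge2\kappa$, Lemma 5 gives
$$\nu_k\ge\tau^{2+2\kappa}\nu_l\qquad(m\le l\le k<n). \tag{8}$$

Put $g_k=\mathbb E[f(X)\mid\mathcal F_k]$ and $V_k=\|f(X)-g_k\|^2$, so that $V_m=V$ and $V_n=\sigma^2$. Lemma 2, applied given $\mathcal F_k$, yields
$$V_k-V_{k+1}=\|g_{k+1}-g_k\|^2\le\frac{\kappa}{k+1}V_k\le\frac{\kappa V}{m}. \tag{9}$$
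Iterating the first inequality shows that $V\le\tau^{-2\kappa}\sigma^2$.

Let $\nu_*=1-J^{-1/(2(n-m))}$. Let $l$ be the first index in $\{m,\dots,n-1\}$ with $\nu_l\ge\nu_*$, or $l=n$ if there is none. By (2) and the orthogonality of martingale increments,
$$B=\mathbb E[U_l(g_l-g_m)]+\sum_{k=l}^{n-1}\mathbb E[(U_{k+1}-U_k)(g_{k+1}-g_k)]. \tag{10}$$

Before index $l$ the growth is slow. Using (2),
$$H_l\le H_m(1-\nu_*)^{-(n-m)}\le BJ^{-1/2}.$$
The first term of (10) is therefore at most $J^{-1/4}\sqrt{BV}$.

From index $l$ onwards, (8) gives $\nu_k\ge\tau^{2+2\kappa}\nu_*$. Since $1-\sqrt{1-\nu}\ge\nu/2$,
$$\|U_{k+1}-U_k\|=\sqrt{\nu_kH_{k+1}}\le\frac2{\sqrt{\nu_k}}\big(\sqrt{H_{k+1}}-\sqrt{H_k}\big).$$
After inserting the lower bound on $\nu_k$, these estimates telescope. By (9) and $H_n\le B$, the sum in (10) is at most $2\sqrt{BV\kappa/(m\tau^{2+2\kappa}\nu_*)}$. Consequently,
$$B\le2V\Big(J^{-1/2}+\frac{4\kappa}{n\tau^{3+2\kappa}\nu_*}\Big).$$

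Finally, $J^{-1/2}\le1/\log J$. The inequality $(1-e^{-x})^{-1}\le1+1/x$ gives $1/\nu_*\le1+2n/\log J$. Hence
$$B\le\frac{18\kappa}{\tau^{3+2\kappa}}\Big(\frac1{\log J}+\frac1n\Big)V,$$
and Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 3

We construct two random functions that agree at the particles but have different posterior expectations. Let $\Gamma$ be a tensor of order $2k$ with independent standard Gaussian entries, independent of everything else. Define
$$\mathcal S=\{x:|x|^2\ge d-d^{2/3}\},\qquad f_\Gamma(x)=\mathbf 1_{\mathcal S}(x)\operatorname{sign}\langle\Gamma,x^{\otimes2k}\rangle .$$
Let $\Gamma^*$ be obtained by negating the component of $\Gamma$ along $Y^{\otimes2k}$. Replacing $\Gamma$ by $\Gamma^*$ preserves its joint law with the data and the particles.

Write $\varrho(x)=x\cdot Y/(|x||Y|)$. For $x\in\mathcal S$, rotational invariance of a planar Gaussian gives
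$$\mathbb P\big(f_\Gamma(x)\ne f_{\Gamma^*}(x)\mid Y\big)=\tfrac2\pi\arcsin\big(\varrho(x)^{2k}\big)\in\big[\tfrac2\pi\varrho(x)^{2k},\ \varrho(x)^{2k}\big]. \tag{11}$$

**The posterior expectations differ.** Denote them by $g_\Gamma$ and $g_{\Gamma^*}$. The order $2k$ is even, so $f_\Gamma-f_{\Gamma^*}$ does not change sign on $\mathbb R^d$. Under the joint law of $(X,Y)$, we have $\mathbb P(X\in\mathcal S)\to1$ and $\varrho(X)\to2^{-1/2}$ in probability. Thus (11) gives
$$\mathbb E|g_\Gamma-g_{\Gamma^*}|=\mathbb E|f_\Gamma(X)-f_{\Gamma^*}(X)|\ge\tfrac4\pi2^{-k}-o(1).$$

**The observed values agree.** With $t=t_i$, write
$$X_i=\frac t{1+t}Y+\frac{G_i}{\sqrt{1+t}},$$
where $G_i$ is standard Gaussian and independent of $(Y,t_i)$. Outside an event of probability $O(e^{-cd^{1/3}})$, the quantities $|Y|^2-2d$, $|G_i|^2-d$ and $Y\cdot G_i$ are all at most $d^{2/3}$ in absolute value. In that case,
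$$|X_i|^2\le d\Big(1-\frac{t(1-t)}{(1+t)^2}\Big)+3d^{2/3}.$$
Then $X_i\in\mathcal S$ forces $t\le16d^{-1/3}/(1-\tau)$. Since $|Y\cdot X_i|\le3dt+d^{2/3}$, it also forces $|\varrho(X_i)|\le C_\tau d^{-1/3}$.

By (11) and a union bound, the two functions differ at some particle with probability at most
$$d^{k/2}\big\{C_\tau^{2k}d^{-2k/3}+O(e^{-cd^{1/3}})\big\}=o(1),$$
uniformly over estimators.

When the observed values agree, so do the two estimates. Since $|g_\Gamma-g_{\Gamma^*}|\le2$, the two mean absolute errors sum to at least $\frac4\pi2^{-k}-o(1)$, which exceeds $2^{-k}$ for large $d$. The two errors are equal by symmetry. Some fixed value of $\Gamma$ therefore has error at least $2^{-k-1}$. ∎

### A.5 Proof of Proposition 1

For the first part, fix $\beta\in(\frac12,\frac1{1+\tau})$ and let $\mathcal B=\{|x|^2\le\beta d\}$. The posterior at $y=0$ is $\mathcal N(0,I/2)$, which gives $\mathcal B$ mass $1-o(1)$. Every available tempered posterior is Gaussian with covariance $I/(1+t)$ for some $t\le\tau$. Its mass on $\mathcal B$ is largest when it is centred, and a chi-squared tail bound shows that this mass is at most $e^{-2c(\tau)d}$ for some $c(\tau)>0$. With probability $1-o(1)$, no particle lies in $\mathcal B$. The estimator then returns the same value for $\mathbf 1_{\mathcal B}$ and $-\mathbf 1_{\mathcal B}$, so one of these has error at least $1-o(1)$.

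For the second part, let $X$ be uniform on $\mathbb F_2^d$, and let each observation be $(w,w\cdot X)$ with $w$ uniform on $\mathbb F_2^d$. With probability at least $1-2^{d-n}$, the $n$ covariates span the space and the posterior is $\delta_X$. A posterior based on at most $m$ observations is uniform on at least $2^{d-m}$ points, so each particle equals $X$ with probability at most $2^{m-d}$.

Take $f$ to have independent uniform signs. Negating $f$ at $X$ preserves its joint law with the parameter, the data and the particles. If the posterior is $\delta_X$ and no particle equals $X$, this negation changes $g(Y)$ by $2$ and leaves the estimate unchanged. The error averaged over $f$ is therefore at least $1-2^{d-n}-N2^{m-d}$. ∎
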